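# Strictly Concave Parametric Programming: A Short Proof of Geoffrion's Theorem on Alarms

Claude

*Autonomous unpublished manuscript*

Geoffrion showed, for smooth strictly concave parametric programs satisfying four regularity conditions, that when a trial set of binding constraints fails near a parameter value where it was correct, at least one violated sign condition identifies a real error in the set. This note proves his theorem under the same conditions by adding two inequalities for the Lagrangian. No auxiliary programs are needed. An example shows the role of the lower bound on the multipliers used in the proof.

## 1. Introduction

Geoffrion [5, 6] developed a procedure for solving

$$(P\alpha)\qquad \text{Maximize}\quad f(x;\alpha)=\alpha f_1(x)+(1-\alpha)f_2(x)\quad\text{subject to}\quad g_i(x)\ge 0,\quad i=1,\dots,m,$$

for all $\alpha\in[0,1]$, where $x\in E^n$. The procedure treats a set $S$ of constraints as equalities and revises $S$ whenever a constraint value or a multiplier turns negative. The main result of [6], its Theorem 4, says that locally, under the conditions below, one of these negative quantities belongs to a constraint that must indeed be added or dropped. Both rules in [6] for ordering the trial sets rest on it.

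The proof in [6] starts from an optimality result for a program with nonlinear equality constraints (Lemma 4.1 there, proved in the dissertation [3]). It then carries optimality through three auxiliary programs. We know of no other proof that covers nonlinear constraints. The proof given here needs neither that result nor the three programs. It shows directly that a positively weighted sum of the quantities in question is negative.

The ingredients are classical. Adding two optimality inequalities is the usual way to show that a saddle function has a monotone gradient operator; see Rockafellar [7]. Searches over sets of linear constraints go back to Theil and van de Panne [9]; see also [4]. The analogue of the theorem in linear complementarity is the sign non-reversal property of $P$-matrices [2], and the corresponding result on pivoting is due to Stickney and Watson [8] (see [1, Lemma 3.2]). Monotonicity does not apply as it stands to nonlinear constraints, since a negative multiplier can destroy the concavity of the Lagrangian. The remedy is to observe that a slightly negative one cannot.¹

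Section 2 contains the proof and section 3 an example. Section 4 checks that the solution branch named in the theorem exists, so that no result of [3]–[6] is assumed. Section 5 records two extensions.

> ¹ Two ideas are kept from [6]: working on a convex set that contains the feasible region, and using Condition 4 to identify the multipliers. We have not examined the proofs in [3] or [4]. The observation in our Lemma may well occur in [3], and no novelty is claimed for it.

### 1.1 *Review of Definitions*

Let $X$ be the feasible region. The conditions of [6] are:

1. The functions $f_1,f_2,g_1,\dots,g_m$ are analytic, and each $g_i$ is concave.
2. $X$ is nonempty and bounded.
3. The hessians of $f_1$ and $f_2$ are negative definite on $X$.
4. For each $\alpha\in[0,1]$, the constraints binding at the optimum of $(P\alpha)$ have linearly independent gradients there.

Thus $X$ is compact and convex, and $(P\alpha)$ has a unique optimal solution $x^*(\alpha)$. Write

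$$L(x,u;\alpha)=f(x;\alpha)+u\cdot g(x).$$

By Condition 4 and the Kuhn–Tucker theorem, there is a unique $u^*(\alpha)\ge0$ such that $\nabla_xL(x^*(\alpha),u^*(\alpha);\alpha)=0$ and $u_i^*(\alpha)\,g_i(x^*(\alpha))=0$ for all $i$. Put

$$A\alpha=\{i:u_i^*(\alpha)>0\},\qquad B\alpha=\{i:g_i(x^*(\alpha))=0\}.$$

To each $S\subset\{1,\dots,m\}$ corresponds the system

$$(=S)\alpha\qquad \nabla_xL(x,u;\alpha)=0;\qquad g_i(x)=0,\quad i\in S;\qquad u_i=0,\quad i\notin S.$$

The set $S$ is *valid* at $\alpha$ if $(x^*(\alpha),u^*(\alpha))$ solves this system, that is, if $A\alpha\subset S\subset B\alpha$. When $S$ is valid at $\alpha'$, we write $(x^S(\alpha),u^S(\alpha))$ for the continuous solution of $(=S)\alpha$, defined for $\alpha$ near $\alpha'$, that equals $(x^*(\alpha'),u^*(\alpha'))$ at $\alpha'$.

## 2. Alarms, Excess and Deficiency

In the terminology of [6], constraint $i$ gives an *alarm* if $g_i(x^S(\alpha))<0$ or $u_i^S(\alpha)<0$. The *deficiency* of $S$ is $A\alpha-S$, and its *excess* is $S-B\alpha$. We must find an alarm in one of these two sets.

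### 2.1 *The Theorem*

For $\delta>0$, let $X_\delta$ be the open convex set of points at distance less than $\delta$ from $X$.

**Lemma:** *Under Conditions 1 through 3, there is a $\delta>0$ such that $L(\cdot,w;\alpha)$ has a negative definite hessian on $X_\delta$ whenever $\alpha\in[0,1]$ and $w_i\ge-\delta$ for all $i$.*

*Proof:* The matrix

$$H(z,\alpha,t)=\nabla^2f(z;\alpha)-t\sum_i\nabla^2g_i(z)$$

is continuous in its arguments and negative definite on the compact set $X\times[0,1]\times\{0\}$. Since negative definiteness is an open condition, there is a $\delta>0$ such that $H(z,\alpha,\delta)$ is negative definite for all $z\in X_\delta$ and $\alpha\in[0,1]$. The hessian of $L(\cdot,w;\alpha)$ at $z$ is

$$H(z,\alpha,\delta)+\sum_i(w_i+\delta)\nabla^2g_i(z),$$

and the last sum is negative semidefinite because the $g_i$ are concave. ∎

**Theorem** (Geoffrion [6, Theorem 4])**:** *Assume Conditions 1 through 4, and let $S$ be valid at $\alpha'\in[0,1]$. Then $\alpha'$ lies in an open interval $I$ such that, at every $\alpha\in I\cap[0,1]$ where $S$ is not valid,*²

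$$g_i(x^S(\alpha))<0\ \text{ for some } i\in A\alpha-S,\qquad\text{or}\qquad u_i^S(\alpha)<0\ \text{ for some } i\in S-B\alpha.$$

*Proof:* Take $\delta$ from the Lemma. Since $x^S(\alpha')\in X$ and $u^S(\alpha')\ge0$, continuity gives an open interval $I$ about $\alpha'$ on which $x^S(\alpha)\in X_\delta$ and all $u_i^S(\alpha)\ge-\delta$. Fix $\alpha\in I\cap[0,1]$ at which $S$ is not valid. Drop $\alpha$ from the notation, and write $(x,u)=(x^S,u^S)$ and $(y,v)=(x^*,u^*)$.

First, $x\ne y$. Otherwise $S\subset B$, so $u$ and $v$ both vanish outside $B$, and subtracting the two gradient equations gives $\sum_{i\in B}(u_i-v_i)\nabla g_i(y)=0$. Condition 4 would then give $u=v$, and $S$ would be valid.

By the Lemma, $L(\cdot,u)$ and $L(\cdot,v)$ are strictly concave on $X_\delta$. Their respective stationary points $x$ and $y$ are therefore their unique maximizers there. As $u\cdot g(x)=v\cdot g(y)=0$, it follows that

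$$f(y)+u\cdot g(y)<f(x),\qquad\qquad f(x)+v\cdot g(x)<f(y).$$

Add these inequalities. The term $u_ig_i(y)$ vanishes unless $i\in S-B$, and $v_ig_i(x)$ vanishes unless $i\in A-S$. Hence

$$\sum_{i\in S-B}g_i(y)\,u_i\;+\sum_{i\in A-S}v_i\,g_i(x)\;<\;0.\tag{1}$$

The weights $g_i(y)$ and $v_i$ in (1) are positive. So $u_i<0$ for some $i\in S-B$, or $g_i(x)<0$ for some $i\in A-S$. ∎

> ² In [6], $\alpha'$ is also required to be a "point of change". This is not needed. Values of $\alpha$ just outside $[0,1]$ are covered in section 5.2.

## 3. An Example

In the plane, take

$$f_1=-\|x-(2,0)\|^2,\qquad f_2=-\|x-(2,2)\|^2,\qquad g_1=1-\|x\|^2,\qquad g_2=x_2-x_1.$$

Then $(P\alpha)$ asks for the point of a half-disc nearest to $c=(2,\,2-2\alpha)$. The four conditions hold, and on $[0,1]$

$$x^*(\alpha)=(1,1)/\sqrt2,\qquad u^*(\alpha)=\bigl(\sqrt2\,(2-\alpha)-1,\ 2\alpha\bigr).$$

The set $S=\{1\}$ is valid at $\alpha'=0$. For $\alpha>0$ its deficiency is $\{2\}$ and its excess is empty. The system $(=S)\alpha$ has two solutions:

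$$x=\pm c/\|c\|,\qquad u=(\pm\|c\|-1,\ 0).$$

The upper sign gives $(x^S(\alpha),u^S(\alpha))$. For $\alpha>0$ we have $g_2(x)=-2\alpha/\|c\|<0$, which is the alarm promised by the Theorem.

The lower sign gives a feasible point whose only sign violation is $u_1\le-3$, although constraint 1 is not in the excess. The hessian of the Lagrangian is $-2(1+u_1)$ times the identity, and is now positive definite. Thus the conclusion can fail for a solution of $(=S)\alpha$ with a sufficiently negative multiplier.

## 4. Solving $(=S)\alpha$

The statement of the Theorem presupposes the branch $(x^S(\alpha),u^S(\alpha))$, which [6] takes from [5]. For completeness we give the standard argument for its existence.

Let $S$ be valid at $\alpha'$, and eliminate the variables $u_i=0$, $i\notin S$. At $(x^*(\alpha'),u^*(\alpha'))$, the Jacobian of the remaining equations with respect to $x$ and $(u_i)_{i\in S}$ is

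$$\begin{pmatrix}Q&G^t\\ G&0\end{pmatrix}.$$

Here $Q=\nabla_x^2L$ is negative definite by the Lemma. The rows of $G$ are the gradients $\nabla g_i$, $i\in S$, which are independent because $S\subset B\alpha'$.

If $Qp+G^tq=0$ and $Gp=0$, then $p^tQp=0$, so $p=0$ and then $q=0$. The Jacobian is therefore nonsingular, and the implicit function theorem supplies a locally unique continuous solution for $\alpha$ near $\alpha'$.

## 5. Some Extensions

### 5.1 *Weaker Hypotheses*

Analyticity was used only to obtain continuous second derivatives, so it may be replaced by that assumption.

Moreover, the interval $I$ served only to ensure that $x\in X_\delta$ and that all $u_i\ge-\delta$. Inequality (1) therefore holds for any $\alpha\in[0,1]$, any $S$ not valid at $\alpha$, and any solution $(x,u)$ of $(=S)\alpha$ that meets these two requirements. The number $\delta$ depends on neither $S$ nor $\alpha$.

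### 5.2 *The End Points*

If $\alpha'$ is $0$ or $1$, the restriction to $[0,1]$ in the Theorem can be removed by shrinking $I$. With a smaller $\delta$, the proof of the Lemma covers $-\delta\le\alpha\le1+\delta$. Taking $w=0$ shows that $x^*(\alpha)$ is unique on this range. It is also continuous there, because $X$ is compact and every limit point of $x^*(\alpha_k)$, as $\alpha_k\to\alpha$, is optimal for $(P\alpha)$.

For $\alpha$ near $\alpha'$, then, $B\alpha\subset B\alpha'$ and the binding gradients remain independent. Condition 4 thus holds on both sides of $\alpha'$, and the proof in section 2.1 applies unchanged.
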